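# ROC convex hull and finite-sample confidence limits for its operating points

Claude

*Autonomous unpublished manuscript*

**Abstract** An operating point of the ROC convex hull (ROCCH) is selected by the same data that estimate its error rates, so the estimates are optimistic. We give finite-sample, distribution-free confidence limits for the true error rates, valid conditionally on the selected classifier. The classifiers may form any fixed countable set; the selection must minimize the empirical cost exactly, with a fixed order for ties. We show that the error count of each class is a truncated binomial variable, whose truncation point can be probed by exchanging cases with a small reserve sample. With $n$ working cases and $r$ reserve cases in a class, the upper limit exceeds the true rate, in probability, by at most a constant multiple of the realized optimism plus $n^{-1/2}+r^{-1}$. A holdout limit has order $r^{-1/2}$. For error rates bounded away from 0 and 1 and $\sqrt n\ll r\ll n$, our limit agrees to first order with the uncorrected binomial limit if and only if the latter is asymptotically valid. The term $r^{-1}$ is unavoidable under conditional coverage, even for thresholds of one continuous score.

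**Keywords** ROC convex hull · Confidence limit · Conditional inference · Conditional resampling · Empirical risk minimization · Holdout

## 1 Introduction

A binary classifier is described in receiver operating characteristic (ROC) analysis by its false positive rate (FPR) and its true positive rate (TPR). When many classifiers are evaluated on one data set, the upper boundary of the convex hull of their empirical (FPR, TPR) pairs is called the ROC convex hull (ROCCH). For any misclassification costs, a classifier of least empirical cost lies on the ROCCH (Provost and Fawcett 2001). This operating point is the one that gets deployed. Its apparent error rates are too low on average, because it was chosen for making few errors. The bias is familiar in the choice of diagnostic cutoffs (Leeflang et al. 2008).

Lim and Won (2012) show that the ROCCH of a single score is the nonparametric maximum likelihood estimator of a convex ROC curve, and that it remains so when the distribution of one class is held at its empirical estimate. They propose to assess its uncertainty by a conditional bootstrap, which resamples one class with the other fixed. They give no coverage guarantee. Large-sample results for this estimator are given by Westling et al. (2019), and the bootstrap of a concave majorant is known to fail on linear pieces (Beare and Fang 2017). Laber and Murphy (2011) give asymptotic intervals for the error of a fitted linear classifier.

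Finite-sample guarantees usually come from a holdout sample or from a bound that is uniform over the classifiers (Langford 2005). A holdout of $r$ cases gives precision $r^{-1/2}$, so it must take a fixed fraction of the data to reach the usual rate. A uniform bound pays for the complexity of the set. Zrnic and Fithian (2024) reduce this price, for unconditional coverage, by restricting the bound to plausible candidates.

Another approach conditions on the selection. Lee et al. (2016) and Andrews et al. (2024) condition on a nuisance statistic so that a selected Gaussian estimate becomes truncated normal. Fithian et al. (2014) treat exponential families and combine the selection data with a holdout, which they call data carving. Sill and Sampson (2009) give conditional tests for the best of several independent binomial arms. Liu et al. (2022) approximate the selection probability by the bootstrap. These ideas are the closest to ours. They do not give finite-sample limits for the ROCCH, where the error counts of possibly infinitely many classifiers depend on each other in an unknown way.

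In this paper, we obtain such limits for any fixed countable set of classifiers and any class distributions. We find a latent variable given which the error count at the operating point is exactly truncated binomial (Sect. 2). We then fix one class, as Lim and Won do, and exchange cases of the other class with a reserve of $r$ cases not used to build the hull (Sect. 3). The resulting limit is conditionally valid at every sample size. It adapts to the optimism actually incurred, without any measure of complexity, and the reserve enters its precision as $r^{-1}$ rather than $r^{-1/2}$. For threshold classifiers we prove that no conditionally valid limit can improve this term. Finally we treat the two classes jointly (Sect. 4).

## 2 Conditional law of an operating point of the ROCCH

### 2.1 Setting

Let $P_{\mathrm{ND}}$ and $P_{\mathrm D}$ be the distributions of the negative and the positive class on a measurable space. Let $\mathcal F$ be a countable set of classifiers, listed in an order fixed before the data are seen. Examples are the rational thresholds of a score, the halfspaces with rational coefficients, and a collection of models trained on other data. For $i=\mathrm{ND},\mathrm D$, let $E_i(f)$ be the set on which $f$ misclassifies a case of class $i$, and put $\theta_i(f)=P_i(E_i(f))$. Thus $\theta_{\mathrm{ND}}$ is the FPR and $\theta_{\mathrm D}$ is one minus the TPR.

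From class $i$ we observe $n_i+r_i$ independent cases, independently of the other class. The first $n_i\ge1$ form the *working sample* and the remaining $r_i$ form the *reserve*. Let $K_i(f)$ and $K_i'(f)$ be the numbers of errors of $f$ in these two samples. For a fixed $\gamma\in(0,1)$, which encodes the costs and the class prior, let $\hat f$ be the first classifier in the list that minimizes

$$\gamma\,\frac{K_{\mathrm D}(f)}{n_{\mathrm D}}+(1-\gamma)\,\frac{K_{\mathrm{ND}}(f)}{n_{\mathrm{ND}}}. \tag{1}$$

The minimum exists because (1) takes finitely many values, and $\hat f$ lies on the ROCCH of the working samples. We write $K_i,K_i',\theta_i$ for the values at $\hat f$. The *optimism* in class $i$ is $\theta_i-K_i/n_i$. Whenever we condition on $\hat f=f$, this event is assumed to have positive probability.

When one class is under discussion we drop its subscript. Under $\Pr_u$, let $B\sim\mathrm{Bin}(n,u)$ and $B'\sim\mathrm{Bin}(r,u)$ be independent, and put $b_u(k)=\Pr_u(B=k)$ and $F_u(k)=\Pr_u(B\le k)$. We write $F_{i,u}$ when the class has to be shown.

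### 2.2 Selection yields a truncated binomial law

A subset of $\{0,\dots,n_{\mathrm{ND}}\}\times\{0,\dots,n_{\mathrm D}\}$ is a *lower set* if it is closed under decreasing either coordinate. For the analysis, extend the observations of each class to an infinite independent sequence.

**Theorem 1** *For each $f\in\mathcal F$ there is a random lower set $\Lambda_f$, independent of the four counts $K_i(f),K_i'(f)$, $i=\mathrm{ND},\mathrm D$, such that almost surely*

$$\hat f=f\quad\Longleftrightarrow\quad \bigl(K_{\mathrm{ND}}(f),K_{\mathrm D}(f)\bigr)\in\Lambda_f. \tag{2}$$

*Put $\Lambda=\Lambda_{\hat f}$ and $\kappa_{\mathrm D}=\max\{k:(K_{\mathrm{ND}},k)\in\Lambda\}$. Given $\hat f$, $\Lambda$ and $K_{\mathrm{ND}}$, the count $K_{\mathrm D}$ is $\mathrm{Bin}(n_{\mathrm D},\theta_{\mathrm D})$ conditioned to be at most $\kappa_{\mathrm D}$, and $K_{\mathrm D}'$ is an independent $\mathrm{Bin}(r_{\mathrm D},\theta_{\mathrm D})$ variable. The same holds with the classes interchanged.*

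*Proof* Fix $f$ and a class $i$ with $0<\theta_i(f)<1$. Let $W_1,W_2,\dots$ be the successive cases of this class that $f$ misclassifies, and $C_1,C_2,\dots$ those that it classifies correctly. The sequence of error indicators, the sequence $(W_j)$ and the sequence $(C_j)$ are mutually independent. Indeed, the data can be generated by drawing these three sequences independently, with terms from $\mathrm{Bernoulli}(\theta_i(f))$, $P_i(\cdot\mid E_i(f))$ and $P_i(\cdot\mid E_i(f)^c)$, and merging the last two according to the first. Define the multisets

$$S_i(k)=\{W_1,\dots,W_k,\ C_1,\dots,C_{n_i-k}\},\qquad k=0,\dots,n_i. \tag{3}$$

The working sample is $S_i(K_i(f))$. If $\theta_i(f)\in\{0,1\}$, the counts of class $i$ are constant, and we let $S_i(k)$ be the working sample for every $k$.

Let $\Lambda_f$ be the set of pairs $(k,l)$ for which rule (1) selects $f$ from the samples $S_{\mathrm{ND}}(k)$ and $S_{\mathrm D}(l)$. Then (2) holds, and $\Lambda_f$ is independent of the four counts.

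In (3), passing from $S_i(k)$ to $S_i(k-1)$ replaces one case. It lowers the error count of $f$ by one, and lowers that of any other classifier by at most one. Hence the value of (1) at any other classifier, minus its value at $f$, does not decrease. If $f$ was the first minimizer, it remains so. Thus $\Lambda_f$ is a lower set.

For fixed $f$ the four counts are independent binomial variables. Given $\Lambda_f$ and $K_{\mathrm{ND}}(f)$, the event (2) only places an upper bound on $K_{\mathrm D}(f)$. This gives the conditional law. □

The set of classifiers and the dependence among their errors therefore affect the law of $K$ only through one integer $\kappa$.

### 2.3 Optimism controls the whole distribution

We first collect three facts on truncated binomial laws.

**Lemma 1** *Let $0<u<1$ and $\sigma^2=nu(1-u)$. For $0\le k\le n$ put $h_u(k)=b_u(k)/F_u(k)$ and $\mu_u(k)=E_u[nu-B\mid B\le k]$. Then $h_u$ is nonincreasing, and*

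$$h_u(k)\ge\frac{u-k/n}{u(1-k/n)}\quad(k<n), \tag{4}$$

$$h_u(k)\le\frac{(nu-k)_+}{\sigma^2}+\frac2\sigma, \tag{5}$$

$$\mu_u(k)\ge\frac\sigma2\,\{1-F_u(k)\}. \tag{6}$$

*Proof* The ratio $b_u(k-1)/b_u(k)=k(1-u)/\{(n-k+1)u\}$ increases in $k$. Hence so does $1/h_u(k)=\sum_{j\ge0}b_u(k-j)/b_u(k)$. The same ratio shows that, for every function $g$,

$$E[(nu-B)g(B)]=E\bigl[u(n-B)\{g(B)-g(B+1)\}\bigr]=E\bigl[(1-u)B\{g(B-1)-g(B)\}\bigr].$$

Write $\mu=\mu_u(k)$. Taking $g(j)=1\{j\le k\}$ gives $\mu=u(n-k)h_u(k)$. Since $\mu\ge nu-k$, we get (4).

Taking $g(j)=(k-j)_+$ gives

$$E[(nu-B)(k-B)\mid B\le k]=(1-u)E[B\mid B\le k]\le\sigma^2.$$

By Jensen's inequality, $\mu\{\mu-(nu-k)\}\le\sigma^2$. If $k\le nu$, it follows that $\mu\le nu-k+\sigma$. In this case $u(n-k)\ge\sigma^2$, so $h_u(k)\le(nu-k)/\sigma^2+1/\sigma$. If $k>nu$, then $h_u(k)\le h_u(\lfloor nu\rfloor)\le\min\{1,\sigma^{-2}+\sigma^{-1}\}\le2/\sigma$. This proves (5).

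For (6) we may assume $k<n$. On $[-\pi,\pi]$ the characteristic function of $B$ has modulus at most $\exp(-2\sigma^2t^2/\pi^2)$, so Fourier inversion gives $\max_jb_u(j)\le1/\sigma$. Add to $B$ an independent uniform variable on $(-1/2,1/2)$. The sum has density at most $1/\sigma$. Its conditional means below and above $k+1/2$ are therefore at distances at least $\sigma F_u(k)/2$ and $\sigma\{1-F_u(k)\}/2$ from that point. Hence $E[B\mid B>k]-E[B\mid B\le k]\ge\sigma/2$. Multiplying by $1-F_u(k)$ gives (6). □

Since $F_u(k-1)/F_u(k)=1-h_u(k)$, the monotonicity of $h_u$ also gives

$$\Pr_u(B\le k-j\mid B\le k)\le\exp\{-j\,h_u(k)\},\qquad j=0,1,\dots. \tag{7}$$

For a classifier fixed in advance, the two classes contribute independent binomial errors. After selection, two first moments suffice to control the departure from this decomposition.

**Corollary 1** *Suppose $0<\theta_i(f)<1$ for both classes, and put*

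$$\beta_i=\frac{E[n_i\theta_i-K_i\mid\hat f=f]}{\sqrt{n_i\theta_i(f)\{1-\theta_i(f)\}}}.$$

*Then $\beta_i\ge0$. Given $\hat f=f$, the law of $(K_{\mathrm{ND}},K_{\mathrm D})$ is within total variation distance $2(\beta_{\mathrm{ND}}+\beta_{\mathrm D})$ of the product of the laws $\mathrm{Bin}(n_i,\theta_i(f))$.*

*Proof* Let $q$ be the mass of $\Lambda$ under the product law. Given $\hat f$ and $\Lambda$, the law of the pair is the product law conditioned on $\Lambda$, at distance $1-q$ from the product law. Replace first $K_{\mathrm D}$ and then $K_{\mathrm{ND}}$ by an independent untruncated binomial variable. Theorem 1 and the triangle inequality give

$$1-q\le\sum_{i=\mathrm{ND},\mathrm D}E\bigl[1-F_{i,\theta_i}(\kappa_i)\mid\hat f,\Lambda\bigr]. \tag{8}$$

By Theorem 1, the numerator of $\beta_i$ is the mean of $\mu_{\theta_i}(\kappa_i)$ given $\hat f=f$. Now apply (6) and average (8) over $\Lambda$. □

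## 3 Conditional resampling that yields a confidence limit

### 3.1 The exchange procedure

We now treat one class and hold the working sample of the other fixed. The truncation point $\kappa$ depends on misclassified cases beyond those in the working sample. The reserve supplies the next $K'$ of them.

```
Algorithm 1: Conditional exchange for one class

input : Both working samples; the reserve of this class
output: Counts T and M
1  Select the classifier by (1); count its errors K and K';
2  Fix the other class; set T ← K + K' and M ← K;
3  for each misclassified reserve case, in order of arrival, do
4      If no correctly classified working case remains, stop the loop;
5      Replace the last correctly classified working case by this case;
6      If (1) now selects a different classifier, stop the loop;
7      M ← M + 1;
8  end
9  Output T and M
```

The algorithm visits the samples $S(K+1),S(K+2),\dots$ of (3). Consequently

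$$T=K+K',\qquad M=\min(\kappa,T). \tag{9}$$

Because $\Lambda$ is a lower set, bisection finds $M$ with at most $\lceil\log_2(K'+1)\rceil$ further minimizations of (1).

Fix $\alpha\in(0,1/2)$ and define

$$G_u(t,m)=\Pr_u(B+B'\le t\mid B\le m),\qquad U=\sup\{u\in(0,1):G_u(T,M)>\alpha\}. \tag{10}$$

Given $B\le m$, the laws of $B+B'$ form an exponential family in $\log\{u/(1-u)\}$, so $G_u(t,m)$ is nonincreasing in $u$. It is also nonincreasing in $m$, since raising $m$ makes $B$ stochastically larger. Without the conditioning, $U$ would be the limit of Clopper and Pearson (1934).

**Theorem 2** *For all class distributions, all countable sets $\mathcal F$ and all sample sizes, the following hold.*

(i) $\Pr(\theta\le U\mid\hat f=f)\ge1-\alpha$.

(ii) *For each $\delta\in(0,1/3)$ there is a constant $A$, depending only on $\alpha$ and $\delta$, such that if $r\ge1$, then*

$$U\le\theta+A\left\{\Bigl(\theta-\frac Kn\Bigr)_++\sqrt{\frac{\theta(1-\theta)}n}+\frac1r\right\} \tag{11}$$

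*with probability at least $1-3\delta$ given $\hat f=f$.*

*Proof* If $\theta=1$, then $T=n+r$ and $U=1$. If $\theta=0$, then $T=M=0$ and $G_u(T,M)=(1-u)^r$, so $U\le r^{-1}\log(1/\alpha)$ for $r\ge1$. Both claims hold in these cases once $A\ge\log(1/\alpha)$. Assume $0<\theta<1$, and condition as in Theorem 1.

(i) The conditional distribution function of $T$ is $G_\theta(\cdot,\kappa)$. If $\theta>U$, then by (9),

$$G_\theta(T,\kappa)\le G_\theta(T,M)\le\alpha.$$

This event has probability at most $\alpha$.

(ii) Let $w$ be the expression in braces in (11), and put

$$v=\theta(1-\theta),\qquad x=v/w,\qquad y=rw.$$

Then $x\le\sqrt{nv}$, $y\ge1$ and $xy=rv$. Each of the events

$$\frac{F_\theta(K-1)}{F_\theta(\kappa)}\le1-\delta,\qquad K\le n\theta+\sqrt{nv/\delta},\qquad|K'-r\theta|\le\sqrt{rv/\delta} \tag{12}$$

has probability at least $1-\delta$. For the first, the left side is the left limit at $K$ of the distribution function of $K$. The other two follow from Chebyshev's inequality, since truncation makes $K$ stochastically smaller. We show that (12) implies (11).

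The first event forces a gap between $K$ and $\kappa$. By (5), $h_\theta(K)\le2/x$, so

$$\delta\le\sum_{k=K}^{\kappa}\frac{b_\theta(k)}{F_\theta(\kappa)}\le(\kappa-K+1)\,h_\theta(K)\le\frac{2(\kappa-K+1)}x.$$

The third event and $r\theta\ge xy\ge x$ give $K'\ge x-\sqrt{xy/\delta}$. Thus the integer $d=\min\{\kappa-K,K',\lfloor x\rfloor\}$ satisfies

$$d\ge\delta x/2-1-\sqrt{xy/\delta}. \tag{13}$$

Put $m=K+d\le M$ and $u=\theta+Aw$. We may assume $u<1$, and it suffices to show $G_u(T,m)\le\alpha$. For every integer $j\ge1$, (7) gives

$$G_u(T,m)\le\exp\{-j\,h_u(m)\}+\Pr_u(B'\le K'-d+j-1). \tag{14}$$

Take $A\ge2(1+\delta^{-1/2})$. The second event in (12) and $d\le\sqrt{nv}$ give $m/n\le\theta+Aw/2$. The right side of (4) decreases in $k/n$, so

$$h_u(m)\ge\frac{Aw/2}{u(1-\theta)}\ge\frac{Aw/2}{v+Aw}=\frac1{2(1+x/A)}.$$

Let $a=2\log(2/\alpha)$ and $j=\lceil a(1+x/A)\rceil$. Then the first term in (14) is at most $\alpha/2$.

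Under $\Pr_u$, the variable $B'$ has mean $r\theta+Ay$ and variance at most $xy+Ay$. By (12) and (13), its mean exceeds $K'-d+j-1$ by at least

$$s=Ay+\delta x/2-2\sqrt{xy/\delta}-1-a-ax/A.$$

Put $c=2\delta^{-1/2}+(2/\alpha)^{1/2}$, and take $A\ge4a/\delta$. Using $c\sqrt{xy}\le\delta x/4+c^2y/\delta$ and $y\ge1$, we obtain

$$s-\sqrt{2(xy+Ay)/\alpha}\ \ge\ y\Bigl(A-\sqrt{2A/\alpha}-c^2/\delta-1-a\Bigr).$$

The right side is nonnegative for a sufficiently large $A$ depending only on $\alpha$ and $\delta$. Chebyshev's inequality then bounds the second term in (14) by $\alpha/2$. □

Any upper limit that covers $\theta$ must exceed the apparent rate $K/n$ by at least the realized optimism. When $r\ge\sqrt n$, inequality (11) bounds $U-K/n$ by a constant multiple of this necessary amount plus $n^{-1/2}$, however rich $\mathcal F$ is. A lower limit needs no correction. By Theorem 1, $T$ is stochastically smaller than $\mathrm{Bin}(n+r,\theta)$ given $\hat f$, so the ordinary Clopper–Pearson lower limit remains valid.

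As an illustration, let $n=1000$, $r=200$, $K=200$ and $K'=40$, and suppose that all 40 exchanges succeed. Then $G_u(T,M)$ is the ratio of $\Pr\{\mathrm{Bin}(1200,u)\le240\}$ to $\Pr\{\mathrm{Bin}(1000,u)\le240\}$. A normal approximation gives $U\approx0.22$ at $\alpha=0.05$. To two decimals this equals the limit for a prespecified classifier tested on all 1200 cases. The reserve alone gives about $0.25$.

The proof of Theorem 2 uses only that the selection event has the form $K(f)\le\kappa$, with $\kappa$ determined by the samples (3) and the other class. It therefore applies in two further situations.

1. One may condition on the event that $f$ is selected for at least one rational $\gamma$, and test this event in line 6. A union of lower sets is a lower set. This attaches a limit to each such point of the ROCCH, valid for each $f$ conditionally on its appearing there.
2. One may take a case to be a labeled pair, and let $\hat f$ be the first minimizer of the number of misclassifications in a single sample. Theorem 2 then bounds the true error of empirical risk minimization over any countable class.

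### 3.2 Comparison with the uncorrected limit

Let $\Phi$ be the standard normal distribution function and $z=\Phi^{-1}(1-\alpha)$. Ignoring the selection leads to the limit

$$U^0=\frac Kn+z\sqrt{\frac{(K/n)(1-K/n)}n}.$$

Consider a sequence of problems with $n\to\infty$. The distributions, the set $\mathcal F$, the weight $\gamma$ and the size of the other class may all vary along the sequence.

**Theorem 3** *Suppose that $\Pr(\varepsilon\le\theta\le1-\varepsilon)\to1$ for some $\varepsilon>0$.*

(i) *$\Pr(\theta\le U^0)\to1-\alpha$ if and only if*

$$F_\theta(\kappa)\to1\quad\text{in probability}. \tag{15}$$

(ii) *If $r/\sqrt n\to\infty$ and $r/n\to0$, then $\sqrt n\,(U-U^0)\to0$ in probability if and only if (15) holds.*

(iii) *If $r\to\infty$, $r/\sqrt n\to0$ and (15) holds, then*

$$U\le\theta+\frac{1-\theta}r\,\{\log(1/\alpha)+o_P(1)\}.$$

*Proof* We work on the event $\varepsilon\le\theta\le1-\varepsilon$, where normal approximations to the binomial law are uniform by the Berry–Esseen theorem. Put $v=\theta(1-\theta)$, $\sigma^2=nv$ and $Z=(K-n\theta)/\sigma$.

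We first prove necessity in (i) and (ii). Since $\{(K/n)(1-K/n)\}^{1/2}\le\sqrt v+|K/n-\theta|/\sqrt v$,

$$\sqrt{n/v}\,(U^0-\theta)\le Z+z+z|Z|/\sigma.$$

For fixed $\eta>0$ and large $n$, the right side is below $-\eta/2$ whenever $Z<-z-\eta$. Thus the coverage statement in (i) implies

$$\limsup\Pr(Z<-z-\eta)\le\alpha\quad\text{for all }\eta>0. \tag{16}$$

By Theorem 2(i), so does $\sqrt n\,(U-U^0)\to0$ in probability.

Given $0<\alpha'<\alpha$, choose $\eta$ with $\Phi(-z-\eta)>\alpha'$. By Theorem 1, for large $n$ the conditional probability of $Z<-z-\eta$ is at least

$$\min\{1,\alpha'/F_\theta(\kappa)\}\ge(\alpha'/\alpha)\min\{1,\alpha/F_\theta(\kappa)\}.$$

Letting $\alpha'\uparrow\alpha$, we deduce from (16) that $\limsup E\min\{1,\alpha/F_\theta(\kappa)\}\le\alpha$. The integrand is at least $\alpha$, and it is bounded away from $\alpha$ when $F_\theta(\kappa)$ is bounded away from 1. Hence (15) holds.

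Now assume (15). The conditional law of $K$ is at total variation distance $1-F_\theta(\kappa)$ from $\mathrm{Bin}(n,\theta)$. So $Z$ is asymptotically standard normal, which completes (i). Moreover $(\kappa-K)/\sqrt n\to\infty$ in probability.

In case (ii) we also have $K'/\sqrt n\to\infty$, and hence $(M-K)/\sqrt n\to\infty$, in probability. Fix $t\in\mathbb R$ and let $u=K/n+t\sqrt{v/n}$. Then $F_u(M)\to1$ in probability, so $G_u(T,M)=\Pr_u(B+B'\le T)+o_P(1)$. Also,

$$T-(n+r)u=-t\sigma+O_P(\sqrt r+r/\sqrt n)=-t\sigma+o_P(\sigma).$$

Therefore $G_u(T,M)\to\Phi(-t)$ in probability. Monotonicity in $u$ gives $U=K/n+\{z+o_P(1)\}\sqrt{v/n}$, which completes (ii).

In case (iii), $K'\le r=o(\sqrt n)$. Thus $M=T$ with probability tending to one, and $T/n=\theta+o_P(1/r)$. Fix $t>\log(1/\alpha)$ and let $u=\theta+t(1-\theta)/r$. By (4), $h_u(T)\ge\{t+o_P(1)\}/(r\theta)$. Applying (7) conditionally on $B'$,

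$$G_u(T,T)\le E_u\exp\{-B'h_u(T)\}=\bigl[1-u\{1-e^{-h_u(T)}\}\bigr]^r\le e^{-t}+o_P(1).$$

Since $e^{-t}<\alpha$, we have $U\le u$ with probability tending to one. □

Under the conditions of (ii), the finite-sample guarantee thus costs nothing to first order whenever ignoring the selection would have been asymptotically correct. The next result gives a broad class of such problems. Write $L_\gamma(f)=\gamma\theta_{\mathrm D}(f)+(1-\gamma)\theta_{\mathrm{ND}}(f)$.

**Corollary 2** *Fix the distributions, $\gamma$, a class $i$, and a countable set $\mathcal F$ of finite VC dimension. Let $n_{\mathrm{ND}},n_{\mathrm D}\to\infty$ at arbitrary rates. Suppose there is a set $E^*$ such that*

$$P_i\bigl(E_i(f_j)\,\triangle\,E^*\bigr)\to0\quad\text{whenever}\quad L_\gamma(f_j)\to\inf_{\mathcal F}L_\gamma. \tag{17}$$

*If $0<P_i(E^*)<1$, then the hypothesis of Theorem 3 and condition (15) hold for class $i$. For the rational thresholds of one score, a set satisfying (17) exists for all but countably many $\gamma$, whatever the distributions.*

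*Proof* A countable VC class of sets obeys the uniform law of large numbers, and its empirical process is asymptotically equicontinuous in the pseudometric $P(E\triangle E')$ (van der Vaart and Wellner 1996, Sects. 2.4–2.6). Adding $E^*$ preserves the VC property. The first fact gives $L_\gamma(\hat f)\to\inf L_\gamma$, so $P_i(E_i(\hat f)\triangle E^*)\to0$, in probability. By the second, the empirical process at $E_i(\hat f)$ differs by $o_P(1)$ from its value at $E^*$. Thus $\theta_i\to P_i(E^*)$ in probability, and $Z$ is asymptotically standard normal. Theorem 3(i) gives (15).

The function $\ell(\gamma)=\inf_fL_\gamma(f)$ is concave, and hence differentiable outside a countable set. Fix a point of differentiability. Every limit point of $(\theta_{\mathrm{ND}}(f_j),\theta_{\mathrm D}(f_j))$ along a minimizing sequence defines a supporting line of $\ell$ at $\gamma$. This line is unique and determines both coordinates. So the error rates converge, with the same limits for all minimizing sequences. Error sets of thresholds are nested, and therefore $P_i(E_i(f)\triangle E_i(g))=|\theta_i(f)-\theta_i(g)|$. Completeness of $L^1(P_i)$ now gives (17). □

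The exceptional weights correspond to the slopes of linear edges of the true hull. Theorem 2 remains in force at those weights.

### 3.3 Necessary size of the reserve

One might hope to dispense with the reserve by resampling the working cases, as the bootstrap does. This is impossible under conditional coverage.

**Theorem 4** *Let $\mathcal F$ consist of the classifiers $1\{x>t\}$, $t\in\mathbb Q$, in any order. Let $U'$ be any statistic of the working samples and the reserves, possibly randomized. Suppose that $\Pr(\theta_{\mathrm D}\le U'\mid\hat f=f)\ge1-\alpha$ for all pairs of continuous score distributions and all $f$. Then for every such pair, every $f$ and every $\eta\in(0,1)$,*

$$\Pr\bigl\{U'<\theta_{\mathrm D}+\eta(1-\theta_{\mathrm D})\mid\hat f=f\bigr\}\le\alpha\,(1-\eta)^{-r_{\mathrm D}}. \tag{18}$$

*Proof* Let $t$ be the threshold of $f$, and write $n,r,\theta$ for $n_{\mathrm D},r_{\mathrm D},\theta_{\mathrm D}(f)$. For $\epsilon>0$, replace $P_{\mathrm D}$ by $(1-\eta)P_{\mathrm D}+\eta\,\mathrm{Unif}(t-\epsilon,t)$, and denote the resulting probabilities by $\Pr'$. The false negative rate of $f$ becomes $\theta'=\theta+\eta(1-\theta)$.

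Suppose that a positive working case comes from the uniform component, and that no negative working case lies in $(t-\epsilon,t]$. A rational threshold between $t-\epsilon$ and this positive case has fewer false negatives than $f$ and the same false positives. So $f$ is not selected. It follows that

$${\Pr}'(\hat f=f)\le(1-\eta)^n\Pr(\hat f=f)+n_{\mathrm{ND}}P_{\mathrm{ND}}\bigl((t-\epsilon,t]\bigr).$$

With probability $(1-\eta)^{n+r}$ no positive case comes from the uniform component, and the data then have their original law. Hence

$$(1-\eta)^{n+r}\Pr(U'<\theta',\ \hat f=f)\le{\Pr}'(U'<\theta',\ \hat f=f)\le\alpha\,{\Pr}'(\hat f=f).$$

Combine the two displays and let $\epsilon\downarrow0$. Continuity of $P_{\mathrm{ND}}$ gives (18). □

If $r=0$, letting $\eta\uparrow1$ shows that $U'\ge1$ with probability at least $1-\alpha$. In general, the choice $\eta=1/(2r+2)$ shows that

$$U'\ge\theta+\frac{1-\theta}{2(r+1)}$$

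with probability at least $1-2\alpha$. So the term $1/r$ in (11) cannot be improved, and precision $n^{-1/2}$ requires a reserve of order $\sqrt n$ when $\theta$ is bounded away from 1. Finally, with $\eta=t/r$ the right side of (18) tends to $\alpha e^t$, which is less than 1 for $t<\log(1/\alpha)$. Thus no conditionally valid limit for thresholds satisfies Theorem 3(iii) with a smaller constant.

## 4 Joint treatment of the positive and the negative classes

The expected cost, the precision and the F-measure depend on both error rates. We now show that any nested family of confidence regions designed for a fixed classifier can be used at the operating point, after an observable adjustment of its level.

Let $R_\beta\subseteq[0,1]^2$, $0\le\beta\le\alpha$, be regions computed from the four counts $K_i,K_i'$. Assume that they shrink as $\beta$ increases. Assume also that $R_\beta$ misses the pair of error rates with probability at most $\beta$ when the counts are independent binomial variables, as they are for a fixed classifier.

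We make exchanges in both classes together. For an integer $s\ge0$, put $s_{\mathrm D}=s$ and $s_{\mathrm{ND}}=\lfloor s\sqrt{n_{\mathrm{ND}}/n_{\mathrm D}}\rfloor$. Take the largest $s$ such that $s_i\le\min(K_i',n_i-K_i)$ for both classes and $\hat f$ is still selected after $s_i$ exchanges in each class $i$. Put $N_i=K_i+s_i$, so that $(N_{\mathrm{ND}},N_{\mathrm D})\in\Lambda$. Define

$$p_i(u_i)=\frac{F_{i,u_i}(K_i)}{F_{i,u_i}(N_i)},\qquad\hat q=\inf_{u}\,\max\Bigl\{\prod_iF_{i,u_i}(N_i),\ \ 1-\frac2\alpha\min_ip_i(u_i)\Bigr\}, \tag{19}$$

where the infimum is over all $u=(u_{\mathrm{ND}},u_{\mathrm D})\in[0,1]^2$ for which the denominators are positive. The adjusted level is $\hat\alpha=\alpha\hat q^{\,2}$. The proof below spends part of the error probability on a bound for a nuisance quantity, in the manner of Berger and Boos (1994). Here the size of that part depends on the latent set $\Lambda$.

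**Theorem 5** *For all class distributions, all countable sets $\mathcal F$ and all sample sizes,*

$$\Pr\bigl\{(\theta_{\mathrm{ND}},\theta_{\mathrm D})\in R_{\hat\alpha}\mid\hat f=f\bigr\}\ge1-\alpha.$$

*Suppose that both classes satisfy $n_i\to\infty$, $r_i/\sqrt{n_i}\to\infty$, the hypothesis of Theorem 3, and (15). Then $\hat\alpha\to\alpha$ in probability.*

*Proof* Condition on $\hat f=f$ and $\Lambda$. As in Corollary 1, let $q>0$ be the mass of $\Lambda$ under the true product binomial law. By (2), the conditional probability of any event in the four counts is at most $1/q$ times its binomial probability. So $R_{\alpha q^2}$ misses the true pair with conditional probability at most $\alpha q$. If $\hat q\le q$, then $R_{\hat\alpha}$ contains $R_{\alpha q^2}$.

Since $\Lambda$ is a lower set containing $(N_{\mathrm{ND}},N_{\mathrm D})$, we have $\prod_iF_{i,\theta_i}(N_i)\le q$. Evaluating (19) at the true pair shows that $\hat q>q$ implies $\min_ip_i(\theta_i)<\alpha(1-q)/2$. Also $N_i\le\kappa_i$, so

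$$p_i(\theta_i)\ge F_{i,\theta_i}(K_i)/F_{i,\theta_i}(\kappa_i).$$

By Theorem 1 the right side is stochastically at least uniform. Hence $\hat q>q$ has conditional probability at most $\alpha(1-q)$. The two error probabilities sum to $\alpha$.

For the second claim, (8) and (15) give $q\to1$ in probability. Fix $t>0$, and consider the point with coordinates $\lceil n_i\theta_i+t\sqrt{n_i}\rceil$. If it is outside $\Lambda$, so is the whole quadrant above it. On the event that both $\theta_i$ lie in $[\varepsilon,1-\varepsilon]$, this quadrant has binomial mass bounded away from zero for large samples. The point therefore lies in $\Lambda$ with probability tending to one. Since $K_i\le n_i\theta_i+O_P(\sqrt{n_i})$ and $K_i'/\sqrt{n_i}\to\infty$ in probability, it follows that $(N_i-K_i)/\sqrt{n_i}\to\infty$ in probability for both classes.

Put $u_i^*=K_i/n_i+t/\sqrt{n_i}$. Chebyshev's inequality gives $F_{i,u_i^*}(N_i)\to1$ in probability and $p_i(u_i^*)\le1/(4t^2)+o_P(1)$. Both $F_{i,u}(N_i)$ and $p_i(u)$ are nonincreasing in $u$. Thus the first entry of the maximum in (19) is uniformly $1-o_P(1)$ when $u_i\le u_i^*$ for both classes. Otherwise the second entry is uniformly at least $1-1/(2\alpha t^2)-o_P(1)$. Since $t$ is arbitrary, $\hat q\to1$ in probability. □

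## 5 Conclusion

We showed that selecting an operating point of the ROCCH truncates the binomial laws of its error counts. Exchanging cases with a reserve reveals enough of the truncation to give finite-sample conditional confidence limits, for any fixed countable set of classifiers and any class distributions. For error rates bounded away from 0 and 1, a reserve with $\sqrt n\ll r\ll n$ recovers the uncorrected limit to first order exactly when that limit is asymptotically valid. For thresholds of a continuous score, a reserve of smaller order than $\sqrt n$ cannot give the usual precision at such rates.

The results concern classifiers that minimize the empirical cost exactly on the working samples. They do not cover approximate minimizers, or randomized classifiers chosen on an edge of the hull to meet a prescribed FPR. The lower bound concerns conditional coverage only.
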